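\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\grp}{\mathrm{grp}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cex}{c_{\mathsf r}}

\title{Transferring multi-fidelity speed-ups from the mean to every\\
bounded smooth statistic in arbitrary model ensembles}
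\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of low-fidelity models can make the mean of an expensive model much
cheaper to estimate. We prove that any such saving carries over to the
expectation of every bounded function of the output with a bounded, H\"older
continuous gradient. Suppose that the output is scaled to have variance at most
one, and that some unbiased algorithm, possibly nonlinear and sequential,
estimates its mean with cost--variance product $W$. Then each such statistic has
an unbiased estimator with product $O(W)$, where the constant depends only on the
statistic. Nothing is assumed about the low-fidelity outputs, and costs may be
random if runs can be interrupted. For a bounded output, the result covers the
variance, the central moments and the variance components that define Sobol'
indices. It becomes false if the models to be run at an input must be chosen
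before any of them is seen, and also if the function is only continuously
differentiable. For deterministic costs and $n$ low-fidelity models, under a
bounded-kurtosis condition, a pilot of $O(n)$ joint samples suffices to estimate
any of these statistics, with probability $0.9$, to within a constant times the
error of the oracle best linear unbiased estimator of the mean. A minimax lower
bound shows that this order is optimal for every nonconstant function of one
output in the class.
\end{abstract}

\section{Introduction}

Uncertainty quantification rarely stops at a mean. A study of an expensive
simulation usually also reports the spread of a quantity of interest and the
share of that spread due to each input. The general theory of multi-fidelity
Monte Carlo (MC), however, is largely a theory of the mean. Multilevel MC
\cite{giles}, multi-fidelity MC \cite{pwg}, approximate control variates (ACVs)
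\cite{acv} and multilevel best linear unbiased estimators (MLBLUEs) \cite{su} all
write the high-fidelity output as a sum of pieces and average each piece at its
own inputs. This works because the mean is linear. This paper shows that the
savings extend to nonlinear statistics all the same.

Our starting point is the work of Dixon, Gorodetsky, Jakeman, Narayan and Xu
\cite{source}. Building on the bandit procedure of \cite{xu}, their AETC-OPT
algorithm learns the covariance of an unstructured ensemble from pilot samples
and pays for those samples from its budget. Under a linear model assumption,
they show that its error for the mean is commensurate with that of the oracle
MLBLUE. They leave variances and sensitivity indices as future work.
Multi-fidelity estimators of such statistics exist
\cite{qian,quaglino,destouches,dixon}, as do automated estimators of
distribution functions \cite{han}. Their errors are expressed through
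cross-model moments specific to the statistic, and a large saving for the mean
need not produce any saving in these expressions (Section~\ref{sec:direct}). A
basic question therefore comes before automation. \emph{Must an ensemble that is
valuable for the mean be valuable for other statistics?}

We answer this question for arbitrary ensembles. Let $Q_0$ be the high-fidelity
output, scaled so that $\Var[Q_0]\le1$. Let $\cV(f)$ be the infimum of expected
cost times variance over all unbiased algorithms for $\E[f]$, including nonlinear
and sequential ones (Definition~\ref{def:V}). Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
 \cV(g(Q_0))\le K\alpha^{-3}\|g\|_{1,\alpha}^2\,\cV(Q_0)
\end{equation}
for every bounded $g$ with a bounded $\alpha$-H\"older derivative. The constant
$K$ is absolute. It does not depend on the number of models, their costs or their
joint law. The theorem also treats functions of the output at several coupled
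inputs, which gives variances and Sobol' indices when $Q_0$ is bounded. If $Q_0$
is bounded and $g'$ does not vanish on an interval containing its range, the
reverse inequality holds too, with a constant depending on $g$ and the interval.

Inequality \eqref{eq:intro} requires a kind of sampling that ACVs and MLBLUEs do
not use. It is false, even for the variance of a three-valued output, for
algorithms that choose a group of models for each input before looking at that
input (Theorem~\ref{thm:sharp}). Our estimator decides how long to stay at an
input from what it has seen there. The sampling rule does not depend on $g$, and
it can be applied on top of MLBLUE weights learned from a pilot. The exploration
performed for the mean thus serves all these statistics (Theorem~\ref{thm:auto}).

The proof passes through nested simulation, and we borrow several ideas from that
literature. Antithetic multilevel differences for functions of a mean appear in
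\cite{bhr,glp}, and their unbiased randomization in \cite{rg,bg,sw}. Giles and
Haji-Ali \cite{gh} combine multilevel sampling with cost-weighted subsampling of a
long sum, which is the closest precedent for our use of MLBLUE weights. The
results known to us that reach the MC rate in this way need more than two moments
of the inner samples; see also \cite{hs}. That excludes their use for
\eqref{eq:intro}, because an efficient estimator of the mean controls only a
variance and an expected cost. Our main technical result, Lemma~\ref{lem:key},
needs only these two quantities. Adaptive inner sampling has been used to locate
thresholds and regions of high curvature \cite{bdm,gh,nguyen}, and Nguyen
\cite{nguyen} proves a gap between adaptive and preassigned sampling for bounded
payoffs and certain $C^1$ penalties. In our setting adaptivity is needed even for
polynomials, since the noise and the cost at an input have unknown size.
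Table~\ref{tab:1} summarizes the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Method} & \textbf{Target} & \textbf{Guarantee is expressed through}\\
\midrule
MLBLUE \cite{su}, AETC-OPT \cite{source} & mean & model covariance\\
\cite{qian,destouches,dixon} & variance, Sobol' indices & higher cross-model moments\\
Antithetic nesting \cite{bhr,glp,bg} & smooth statistics & inner moments of order above two\\
This work & bounded $C^{1,\alpha}$ statistics & cost $\times$ variance for the mean\\
\bottomrule
\end{tabular}
\caption{What is needed to bound the error of a multi-fidelity or nested estimator.}
\label{tab:1}
\end{table}

Section~\ref{sec:background} reviews MLBLUEs and defines the class of sequential
algorithms. Section~\ref{sec:exploit} constructs the estimator and the automated
algorithm. Section~\ref{sec:theory} states the main theorem, the finite-budget
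guarantees and the counterexamples. The proofs are in the appendices.

\section{Background}\label{sec:background}

We use the notation of \cite{source} where possible. An input $\omega$ has law
$\P$. For $i\in[n]_+=\{0,\dots,n\}$, model $i$ returns $Q_i(\omega)$ at a cost
$C_i(\omega)>0$ with finite mean $c_i$. Model $0$ has the highest fidelity, and
$\mu_0=\E[Q_0]$. For a group $T\subseteq[n]_+$, put $Q_T=(Q_i)_{i\in T}$ and
$c_T=\sum_{i\in T}c_i$, and let $\cex=c_{[n]_+}$. Only model evaluations are
charged. A run may be interrupted at a chosen cost, in which case that cost is
paid and no output is obtained. With deterministic costs this option is never
needed, since one can decline to start the run. The letter $K$ denotes absolute
constants, which may change from line to line.

\subsection{MLBLUEs}

Suppose in this subsection that $Q=(Q_0,\dots,Q_n)^\top$ has mean $\mu$ and
covariance $\Sigma$, and write $|a|_\Sigma=(a^\top\Sigma a)^{1/2}$. Take vectors
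$a_T$ supported on $T$ with $\sum_Ta_T=e_0=(1,0,\dots,0)^\top$. Averaging
$a_T^\top Q$ over $m_T$ fresh inputs and summing over $T$ gives an unbiased
estimator of $\mu_0$ with variance $\sum_T|a_T|_\Sigma^2/m_T$. The MLBLUE
minimizes this variance over the weights. By the Cauchy--Schwarz inequality, its
variance under the best continuous allocation with $\sum_Tm_Tc_T\le B$ is
$V(\Sigma)/B$, where
\begin{equation}\label{eq:primal}
 V(\Sigma)^{1/2}=\min\Big\{\sum_T\sqrt{c_T}\,|a_T|_\Sigma:\
 \operatorname{supp}a_T\subseteq T,\ \sum_Ta_T=e_0\Big\}.
\end{equation}
If $\Sigma\succ0$, the right side is a norm evaluated at $e_0$, and duality gives
\begin{equation}\label{eq:dual}
 V(\Sigma)^{1/2}=\max\big\{y_0:\ y\in\R^{n+1},\
 y_T^\top\Sigma_T^{-1}y_T\le c_T\text{ for all }T\big\}.
\end{equation}
These are standard cone formulations of optimal design \cite{sagnol,multippi}.

\subsection{Sequential Algorithms}

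An \emph{algorithm} has a random seed and finitely many independent inputs
$\omega_1,\dots,\omega_M$, which it sees only through model outputs and costs. At
each step it uses the seed and all past observations to select an input, a model
and possibly a cost at which to interrupt. It may return to an input. It stops
after finitely many steps a.s.\ and reports any measurable function of what it
has seen. A \emph{group algorithm} visits each input at most once and evaluates
there a group selected before the visit.

\begin{definition}\label{def:V}
Let $f\in L^2(\P)$. An algorithm is \emph{unbiased for $f$} if its expected output
is $\E_{\P'}[f]$ whenever the input law $\P'$ has a bounded density with respect
to $\P$. Let $\cV(f)$ be the infimum of $\E[\cost]\cdot\Var[\text{output}]$,
computed under $\P$, over these algorithms. Let $\cV_\grp(f)$ be the same infimum
over group algorithms.
\end{definition}

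Like the oracle MLBLUE, an algorithm may be tuned to the joint law of the
ensemble, but it must stay unbiased when that law is reweighted. Any unbiased
algorithm with budget $B$ has variance at least $\cV(f)/B$. The class contains
ACVs and MLBLUEs with fixed weights, nonlinear control variates, and
inverse-probability-weighted estimators that use cheap outputs to decide on
expensive runs, as in \cite{zc,amppi}.

\begin{definition}
A \emph{probe} for $f$ is an algorithm with a single input $\omega$ whose output
$F$ satisfies $\E[F\mid\omega]=f(\omega)$ a.s.
\end{definition}

\begin{lemma}\label{lem:probe}
The infimum defining $\cV(f)$ is unchanged if it is restricted to probes. The
infimum defining $\cV_\grp(f)$ is unchanged if it is restricted to probes whose
group is independent of the input.
\end{lemma}

This is a sequential form of H\'ajek's projection \cite{hajek}; the proof is in
Appendix~\ref{app:probe}. For the MLBLUE the probe is explicit. Take optimal
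weights in \eqref{eq:primal}, choose one group $T$ with probability $\pi_T$, and
return
\begin{equation}\label{eq:blueprobe}
 F=\mu_0+\frac{a_T^\top(Q-\mu)}{\pi_T},\qquad
 \pi_T=\frac{|a_T|_\Sigma}{S\sqrt{c_T}},\qquad
 S=\sum_T\frac{|a_T|_\Sigma}{\sqrt{c_T}}.
\end{equation}
Its variance is $SV(\Sigma)^{1/2}$ and its expected cost is $V(\Sigma)^{1/2}/S$.
Hence $\cV(Q_0)\le\cV_\grp(Q_0)\le V(\Sigma)$.

\subsection{A Direct Approach}\label{sec:direct}

The obvious way to estimate $\E[g(Q_0)]$ is to apply an MLBLUE, or AETC-OPT, to
$g(Q_0),\dots,g(Q_n)$. This can lose the whole saving. Let $Q_1,Q_2$ be
independent fair signs, each of cost $\epsilon$, and let $Q_0=(Q_1+Q_2)/2$ have
cost one. Then $V(\Sigma)\le\epsilon$, but $Q_1^2$ and $Q_2^2$ are constant and
say nothing about $Q_0^2$.

In this example one can use the control variate $Q_1Q_2$. One might hope that
allowing all functions of all groups always repairs the loss.
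Theorem~\ref{thm:sharp}(a) shows that it does not. A mean tolerates rare inputs
at which the low-fidelity models are very noisy, because the noise averages out
across inputs. A nonlinear statistic requires many evaluations at some of those
inputs, and a group algorithm cannot tell in advance which inputs they are.

\section{Efficient Exploitation}\label{sec:exploit}

Fix $\alpha\in(0,1]$. For differentiable $G:\R^k\to\R$, put
\[
 \|G\|_{1,\alpha}=\max\Big\{\sup|G|,\ \sup|\nabla G|,\
 \sup_{x\ne y}\frac{|\nabla G(x)-\nabla G(y)|}{|x-y|^\alpha}\Big\}.
\]
We consider statistics of the form
\begin{equation}\label{eq:theta}
 \theta(G)=\E\big[G(Q_0(\omega_1),\dots,Q_0(\omega_k))\big],
 \qquad\|G\|_{1,\alpha}<\infty.
\end{equation}
Here $\boldsymbol\omega=(\omega_1,\dots,\omega_k)$ is any tuple of inputs that we
can sample and whose marginals are $\P$. Its components may be dependent.

\subsection{A Sequential Estimator}\label{sec:rule}

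We first estimate a function of a single mean. Suppose we can make i.i.d.\
\emph{draws}, where draw $i$ returns $X_i\in\R^k$ at a cost $D_i\ge0$ and can be
interrupted. The value and the cost of a draw may be dependent. Define the
\emph{size} of a draw and the accumulated size by
\[
 R_i=1+|X_i|^2+D_i,\qquad U_i=R_1+\dots+R_i.
\]
Let $\gamma=\alpha/2$, $\Lambda=4/\alpha$, $\cN=\{2,4,8,\dots\}$ and
$\psi(u)=\min\{u^\gamma,u^{-\gamma}\}$. Since $1-2^{-t}\ge t/2$ on $[0,1]$,
\begin{equation}\label{eq:geo}
 \frac1{1-2^{-\gamma}}\le\Lambda,\qquad
 \frac1{1-4^{-\gamma}}\le\frac\Lambda2,\qquad
 \sum_{N\in\cN}\psi(r/N^2)\le\Lambda\quad\text{for all }r>0.
\end{equation}
For a batch length $N\in\cN$ and $1\le i\le N$, set
\begin{equation}\label{eq:p}
 H_i^N=R_1+(N-1)\max_{2\le j\le i}\frac{U_j-R_1}{j-1},\qquad
 p_i^N=\frac{R_1}{\Lambda U_i}
 \min\Big\{\Big(\frac{U_i}{N^2}\Big)^{\gamma},
          \Big(\frac{N^2}{H_i^N}\Big)^{\gamma}\Big\},
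\end{equation}
where $H_1^N=R_1$. The quantity $H_i^N$ is a pessimistic forecast of the total
size of the batch. The number $p_i^N$ is positive, and it is nonincreasing in $i$
and in each of $R_2,\dots,R_i$. Also $p_1^N=\psi(R_1/N^2)/\Lambda$, so
$\sum_Np_1^N\le1$. The sampling rule has three steps.

\begin{enumerate}
\item Make draw $1$. Select the length $N$ with probability $p_1^N$, and stop with
the remaining probability. If $N$ is selected, draw $\eta$ uniformly from
$(0,p_1^N)$.
\item Make draws $i=2,\dots,N$ in turn. During draw $i$, evaluate $p_i^N$ with the
cost accrued so far in that draw in place of $R_i$. When the draw ends, evaluate
it with $R_i$ itself. Abandon the batch as soon as the value falls below $\eta$.
\item If the batch is not abandoned, call it \emph{complete}. Split it uniformly
at random into two halves, with averages $\bar X'$ and $\bar X''$.
\end{enumerate}

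If there is no complete batch, the estimate is $\widehat G=G(X_1)$. Otherwise it is
\begin{equation}\label{eq:est}
 \widehat G=G(X_1)+\frac{NR_1}{U_N}\,\frac{\Delta_N}{p_N^N},\qquad
 \Delta_N=G\Big(\frac{\bar X'+\bar X''}2\Big)-\frac{G(\bar X')+G(\bar X'')}2.
\end{equation}

The difference $\Delta_N$ is the antithetic difference of \cite{bhr,bg}. The
factor $NR_1/U_N$ leaves its expectation unchanged. It shifts the weight of a
batch containing a rare large draw to the orderings in which that draw comes
first, so that the rule can react to it. A similar size-biased first unit is used
for ratio estimation in survey sampling \cite{midzuno}. The forecast $H_i^N$ ends
the batch early when large draws turn out to be common.

\begin{lemma}[Estimation with a finite variance and a finite mean cost]\label{lem:key}
Suppose that $m=1+\E|X_1|^2+\E[D_1]<\infty$. For every $G$ with
$\|G\|_{1,\alpha}<\infty$,
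\[
 \E[\widehat G]=G(\E[X_1]),\qquad
 \E[\widehat G^2]\le\frac{1296}{\alpha^2}\|G\|_{1,\alpha}^2\,m,\qquad
 \E[\cost]\le\frac{56}{\alpha}\,m.
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. The rule uses no knowledge of the law of
the draws, and both bounds are linear in $m$. We can therefore apply the lemma at
each input separately and then average over inputs. In particular, a nested
expectation $\E[G(\E[X\mid Y])]$ with $\|G\|_{1,\alpha}<\infty$ has an unbiased
estimator with finite variance and finite expected cost as soon as $\E|X|^2$ and
the expected cost of an interruptible inner sample are finite.

To apply the lemma to a probe $F$ for $Q_0$, suppose we have numbers $z_0\in\R$
and $v,c>0$ with
\begin{equation}\label{eq:vc}
 \E[(Q_0-z_0)^2]\le2,\qquad\E[(F-z_0)^2]\le v,\qquad\E[\text{cost of }F]\le c.
\end{equation}
We first rescale the probe. If $v\ge1$, let $F^*$ be the average of
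$\lceil v\rceil$ runs of $F$ at the same input with independent seeds. If $v<1$,
let $F^*=z_0+(F-z_0)/v$ with probability $v$, and otherwise let $F^*=z_0$ at no
cost. A draw at $\boldsymbol\omega$ runs $F^*$ at each of its $k$ inputs with
fresh seeds, and we put
\begin{equation}\label{eq:draw}
 X=\big(F^*(\omega_j)-z_0\big)_{j\le k},\qquad
 D=\frac{\text{total cost of these runs}}{vc}.
\end{equation}
A \emph{replicate} samples $\boldsymbol\omega$, applies the sampling rule to these
draws, and forms \eqref{eq:est} for the function $x\mapsto G(z_0\mathbf 1+x)$.

\begin{proposition}\label{prop:convert}
Under \eqref{eq:vc}, the output $\widehat G$ of a replicate satisfies
$\E[\widehat G\mid\boldsymbol\omega]=G(Q_0(\omega_1),\dots,Q_0(\omega_k))$ a.s., and
\[
 \E[\widehat G^2]\le Kk\alpha^{-2}\|G\|_{1,\alpha}^2,\qquad
 \E[\cost]\le Kk\alpha^{-1}vc.
\]
\end{proposition}

\subsection{Algorithm}

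When costs are deterministic and known, a pilot supplies everything that
Proposition~\ref{prop:convert} needs. Algorithm~\ref{alg} explores uniformly, as
AETC-OPT does, and estimates only the mean vector and the covariance matrix. The
function $G$ enters in the last line, so one set of runs serves all statistics
based on the same law of $\boldsymbol\omega$. Line 2 involves exponentially many
groups, as does the corresponding step in \cite{source}.

\begin{algorithm}[ht]
\caption{Explore-then-commit estimation of smooth statistics}\label{alg}
\textbf{Input:} budget $B$, pilot size $q$, exponent $\alpha$, a sampler for
$\boldsymbol\omega$
\begin{algorithmic}[1]
\STATE Evaluate all models at $q$ independent inputs. Compute the sample mean
$\bar\mu$ and the sample covariance $\widehat\Sigma$, normalized by $q$. If
$\widehat\Sigma$ is singular, return $0$.
\STATE Solve \eqref{eq:primal} for $\widehat\Sigma$, and put
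$\widehat V=V(\widehat\Sigma)$. Form the probe \eqref{eq:blueprobe} and its
normalizer $\widehat S$ with $(\bar\mu,\widehat\Sigma)$ in place of $(\mu,\Sigma)$.
\STATE Set $z_0=\bar\mu_0$, $v=3\widehat S\widehat V^{1/2}$ and
$c=\widehat V^{1/2}/\widehat S$.
\STATE Run independent replicates until the next model evaluation would take the
total cost above $B$. Discard the replicate in progress.
\STATE For any $G$, return the average $\widehat\theta(G)$ of $\widehat G$ over the
remaining replicates, clipped to $[-\sup|G|,\sup|G|]$. Return $0$ if there are none.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We first compare the best possible costs of the mean and of other statistics. We
then analyze Algorithm~\ref{alg} at a finite budget. Finally, we show that
sequential sampling and smoothness beyond $C^1$ are both needed.

\subsection{From the Mean to Smooth Statistics}

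\begin{theorem}\label{thm:main}
Consider any ensemble with $\Var[Q_0]\le1$. Let $\alpha\in(0,1]$, $k\ge1$ and
$W>\cV(Q_0)$. There is a sampling rule with expected cost at most
$Kk\alpha^{-1}W$ that yields, for every statistic \eqref{eq:theta}, an estimator
$\widehat G$ with
\[
 \E[\widehat G\mid\boldsymbol\omega]=G(Q_0(\omega_1),\dots,Q_0(\omega_k))
 \quad\text{a.s.},\qquad
 \Var[\widehat G]\le Kk\alpha^{-2}\|G\|_{1,\alpha}^2.
\]
In particular, $\cV(g(Q_0))\le K\alpha^{-3}\|g\|_{1,\alpha}^2\,\cV(Q_0)$ for every
$g:\R\to\R$ with $\|g\|_{1,\alpha}<\infty$.
\end{theorem}

The theorem needs no linear model, no hierarchy and no moments of the
low-fidelity outputs. Costs may be unbounded and correlated with the outputs.

\begin{corollary}\label{cor:bounded}
Consider any ensemble with $Q_0\in[0,1]$, and let $W>\cV(Q_0)$.
\begin{enumerate}
\item[(a)] The variance of $Q_0$ has an unbiased estimator with cost--variance
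product at most $KW$. The $r$th central moment has one with product at most
$K_rW$, where $K_r$ depends only on $r$.
\item[(b)] Suppose that $\omega=(\xi,\zeta)$, with independent blocks that can be
resampled separately. The total effect $\E[\Var[Q_0\mid\zeta]]$ and the main
effect $\Var[\E[Q_0\mid\xi]]$ of $\xi$ have unbiased estimators with product at
most $KW$.
\item[(c)] If $g\in C^{1,\alpha}[0,1]$ and $g'$ has no zero in $[0,1]$, then
\[
 K_g^{-1}\,\cV(Q_0)\le\cV(g(Q_0))\le K_g\,\cV(Q_0),
\]
where $K_g$ depends only on $g$.
\end{enumerate}
\end{corollary}

The Sobol' indices of $\xi$ are the quantities in (b) divided by the variance.
Part (c) says that, up to constants, the best achievable efficiency of an
ensemble is invariant under smooth changes of the scale on which the output is
measured.

\begin{remark}[Unbounded outputs]\label{rem:unbounded}
The range of $Q_0$ must enter a bound for the second moment. If $Q_0$ takes the
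values $L$ and $-1/L$ and has mean zero, then it has variance one and
$Q_0^2=1+(L-1/L)Q_0$. Hence $\cV(Q_0^2)=(L-1/L)^2\,\cV(Q_0)$. For any output with
$\E[Q_0^4]<\infty$ and any $L>0$ with $L^2\ge\Var[Q_0]$, truncation gives
\begin{equation}\label{eq:trunc}
 \cV(Q_0^2)^{1/2}\le KL\,\cV(Q_0)^{1/2}
 +\big(c_0\,\E[Q_0^4\mathbf 1_{\{|Q_0|>L\}}]\big)^{1/2}.
\end{equation}
\end{remark}

These results and Proposition~\ref{prop:convert} are proved in
Appendix~\ref{app:main}.

\subsection{Algorithmic Analysis}

Theorem~\ref{thm:main} compares two oracle quantities, since the best probe
depends on the law of the ensemble. Algorithm~\ref{alg} uses no oracle
information, and we compare it with the oracle MLBLUE. In this subsection costs
are deterministic, and $Q$ has a covariance $\Sigma\succ0$. The following
condition is used only to bound the pilot size.

\begin{assumption}\label{ass}
For all $a\in\R^{n+1}$, $\E[(a^\top(Q-\mu))^4]^{1/4}\le\kappa|a|_\Sigma$.
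\end{assumption}

\begin{theorem}\label{thm:auto}
Suppose that $\Var[Q_0]\le1$. There is a finite $q_0$, depending on the law of
$Q$, with the following property. If $q\ge q_0$ and $B\ge2q\cex$, then
Algorithm~\ref{alg} spends at most $B$, and for each statistic \eqref{eq:theta},
\[
 \P\Big(|\widehat\theta(G)-\theta(G)|\le
 Kk\alpha^{-3/2}\|G\|_{1,\alpha}\sqrt{V(\Sigma)/B}\Big)\ge0.9.
\]
Under Assumption~\ref{ass}, one can take $q_0=K\kappa^4(n+1)$.
\end{theorem}

The order $\sqrt{V(\Sigma)/B}$ is optimal for each covariance and each nonconstant
function of one output in our class. The lower bound also applies to biased
algorithms.

\begin{theorem}\label{thm:lower}
Let $g:\R\to\R$ be nonconstant with $\|g\|_{1,\alpha}<\infty$. There is $b_g>0$,
depending only on $g$, with the following property. Fix any $n$, any costs, any
$\Sigma\succ0$ with $\Sigma_{00}=1/2$, and any $B\ge\cex$. There are two laws of
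$Q$, with covariances between $\Sigma/2$ and $2\Sigma$ and satisfying
Assumption~\ref{ass} with $\kappa=3$, such that every algorithm spending at most
$B$ has
\[
 \P\Big(|\widehat\theta-\E[g(Q_0)]|\ge b_g\sqrt{V(\Sigma)/B}\Big)\ge\frac14
\]
under at least one of them.
\end{theorem}

By \eqref{eq:primal}, the MLBLUE constants of both laws are within a factor of two
of $V(\Sigma)$. Both laws satisfy the hypotheses of Theorem~\ref{thm:auto}, so the
upper and lower bounds match once $B\ge K(n+1)\cex$. The proofs are in
Appendix~\ref{app:auto}.

\subsection{Group Sampling and Smoothness}

\begin{theorem}\label{thm:sharp}
The following hold with deterministic costs.
\begin{enumerate}
\item[(a)] For every integer $J\ge1$, there is an ensemble with $Q_0$ uniform on
$\{-1,0,1\}$ and $V(\Sigma)\le2$ for which $\cV_\grp(Q_0^2)\ge J/162$. The same
lower bound holds for group algorithms that are unbiased for the variance of
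$Q_0$ under the input laws of Definition~\ref{def:V}.
\item[(b)] There are a periodic, continuously differentiable function $g$ and a
sequence of Gaussian ensembles, with $\Var[Q_0]=1$ and $V(\Sigma)\le2$, along
which $\cV(g(Q_0))\to\infty$.
\end{enumerate}
\end{theorem}

For the ensembles in (a), Theorem~\ref{thm:main} gives $\cV(Q_0^2)\le K$. Thus no
choice of groups, weights or nonlinear control variates can replace sequential
sampling at an input. Part (b) shows that Theorem~\ref{thm:main} fails at
$\alpha=0$. The proofs are in Appendix~\ref{app:sharp}.

\section{Conclusion}

For an output scaled to have variance at most one, the cost of estimating the
mean controls the cost of every bounded $C^{1,\alpha}$ statistic, whatever the
ensemble. For a bounded output this includes the variance and the Sobol'
effects, whose automated estimation was left open in \cite{source}. Reaching the
MLBLUE order of error for these statistics requires no exploration beyond the
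mean vector and the covariance matrix. In general it does require an exploitation
phase that reacts to the outputs at each input.

Our constants are large, and we have neither optimized them nor tested the
estimator numerically. We make no claim that it improves on statistic-specific
estimators for a given small ensemble. Finding practical constants, and the best
dependence on $\alpha$, are open problems.

\appendix

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

A probe with finite variance is an unbiased algorithm, so only one direction needs
proof. Take an unbiased algorithm with inputs $\omega_1,\dots,\omega_M$ and
square-integrable output $\widehat\theta$. Let $\cF_t$ be generated by the seed and
the first $t$ observations. Let $I_t$ be the index of the input used at step $t$,
which is $\cF_{t-1}$-measurable. After termination, pad with empty steps. Put
\[
 d_t=\E[\widehat\theta\mid\cF_t]-\E[\widehat\theta\mid\cF_{t-1}],\qquad
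 Y_j=\sum_{t\ge1}d_t\mathbf 1_{\{I_t=j\}}.
\]
The martingale increments are orthogonal, so $\E[Y_j]=0$ and
$\sum_j\E[Y_j^2]\le\Var[\widehat\theta]$.

By induction on $t$, the inputs are conditionally independent given $\cF_t$. Indeed,
step $t$ conditions the law of $\omega_{I_t}$ and leaves the other factors
unchanged. Let $h$ be bounded with $\E[h]=0$. On $\{I_t\ne j\}$ we have
$\E[h(\omega_j)\mid\cF_t]=\E[h(\omega_j)\mid\cF_{t-1}]$, and therefore
$\E[d_t\mathbf 1_{\{I_t\ne j\}}h(\omega_j)]=0$. Since the seed is independent of the
inputs, it follows that $\E[\widehat\theta h(\omega_j)]=\E[Y_jh(\omega_j)]$.

Unbiasedness under the input law $(1+\epsilon h)\P$ gives, for small $\epsilon$,
\[
 \E\Big[\widehat\theta\prod_{j\le M}(1+\epsilon h(\omega_j))\Big]
 =\E[f]+\epsilon\,\E[fh].
\]
Comparing the coefficients of $\epsilon$ gives $\sum_j\E[Y_jh(\omega_j)]=\E[fh]$.
As $h$ is arbitrary,
\begin{equation}\label{eq:proj}
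 \sum_{j\le M}\E[Y_j\mid\omega_j=\omega]=f(\omega)-\E[f]\quad\text{a.s.}
\end{equation}

Now define a probe. Choose $j$ uniformly from $\{1,\dots,M\}$ and place the given
input in position $j$. For the other positions, generate outputs and costs from
their joint law using the seed, which involves no model evaluation. Run the
algorithm and return $F=\E[f]+MY_j$. By \eqref{eq:proj}, this is a probe for $f$.
Its variance is $M\sum_j\E[Y_j^2]\le M\Var[\widehat\theta]$, and its expected cost is
that of the algorithm divided by $M$. For a group algorithm, the group used at
position $j$ is determined by the seed and the other positions, so it is
independent of the given input. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Assume $\|G\|_{1,\alpha}\le1$, and generate the whole infinite sequence of draws in
advance. The cost accrued in draw $i$ is at most $R_i$. By monotonicity, a selected
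batch of length $N$ is complete exactly when $p_N^N\ge\eta$. Hence, given the draws,
\begin{equation}\label{eq:incl}
 \P(\text{length $N$ is selected and completed})=p_N^N.
\end{equation}
These events are disjoint for different $N$. Note that $m=\E[R_1]\ge1$.

\paragraph{Step 1: second moment.}
Let $Z=\widehat G-G(X_1)$ and $u_N=U_N/N^2$. Since $H_N^N\ge U_N$, definition
\eqref{eq:p} gives
\[
 \frac1{p_N^N}\le\frac{\Lambda U_N}{R_1\,\psi(u_N)}\Big(\frac{H_N^N}{U_N}\Big)^\gamma.
\]
Together with \eqref{eq:est} and \eqref{eq:incl}, this yields
\begin{equation}\label{eq:second}
 \E[Z^2]=\sum_{N\in\cN}\E\Big[\frac{N^2R_1^2\Delta_N^2}{U_N^2\,p_N^N}\Big]
 \le\Lambda\sum_{N\in\cN}
 \E\Big[\frac{R_1\Delta_N^2}{u_N\psi(u_N)}\Big(\frac{H_N^N}{U_N}\Big)^\gamma\Big].
\end{equation}

We first average over the split. With $h=(\bar X'-\bar X'')/2$, the assumptions on $G$
give $|\Delta_N|\le\min\{2,|h|^{1+\alpha}\}$. Generate the split by taking a uniform
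perfect matching and sending one member of each pair to each half by a fair coin.
Given the draws and the matching, $h=N^{-1}\sum_{\{a,b\}}\pm(X_a-X_b)$ with
independent signs. Its fourth moment is at most
\[
 3\Big(N^{-2}\sum_{\{a,b\}}|X_a-X_b|^2\Big)^2\le12u_N^2.
\]
By Jensen's inequality and $\gamma\le1/2$,
\begin{equation}\label{eq:delta}
 \E[\Delta_N^2\mid\text{draws}]\le12\min\{1,u_N^{1+2\gamma}\}\le12\,u_N\psi(u_N)^2.
\end{equation}

Next, condition on $(R_1,U_N)$. By exchangeability, the variables
$R_1+(N-1)(U_j-R_1)/(j-1)$, taken in the order $j=N,N-1,\dots,2$, form a nonnegative
martingale. It starts at $U_N$ and its maximum is $H_N^N$. Doob's inequality gives
$\P(H_N^N\ge\lambda U_N\mid R_1,U_N)\le1/\lambda$, and so
\[
 \E\big[(H_N^N/U_N)^\gamma\mid R_1,U_N\big]\le\frac1{1-\gamma}\le2.
\]
Substituting \eqref{eq:delta} and this bound in \eqref{eq:second}, we obtain
\begin{equation}\label{eq:reduced}
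 \E[Z^2]\le24\Lambda\sum_{N\in\cN}\E[R_1\psi(u_N)].
\end{equation}

For $N\le m$, exchangeability and Jensen's inequality give
\[
 \E[R_1\psi(u_N)]=N\,\E[u_N\psi(u_N)]\le N\,\E[u_N]^{1-\gamma}=m(N/m)^\gamma.
\]
For $N>m$, we use $\psi(r+s)\le\psi(r)+s^\gamma$ for $r,s>0$. This holds for $r\le1$
by subadditivity of $u^\gamma$, and for $r\ge1$ because $\psi$ decreases there. Since
$U_N-R_1$ is independent of $R_1$,
\[
 \E[R_1\psi(u_N)]\le\E[R_1\psi(R_1/N^2)]+m(m/N)^\gamma.
\]
By \eqref{eq:geo}, the sum in \eqref{eq:reduced} is at most $3\Lambda m$. Hence
$\E[Z^2]\le72\Lambda^2m$. As $|G|\le1$ and $\Lambda\sqrt m\ge4$, we conclude that
$\E[\widehat G^2]\le81\Lambda^2m=1296\,m/\alpha^2$.

\paragraph{Step 2: unbiasedness.}
The average of $\Delta_N$ over the split is a symmetric function of the $N$ draws.
Therefore $\E[R_i\Delta_N/U_N]$ does not depend on $i\le N$, and
\[
 \E\Big[\frac{NR_1}{U_N}\Delta_N\Big]=\E[\Delta_N]
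 =\E[G(\bar X_N)]-\E[G(\bar X_{N/2})],
\]
where $\bar X_N$ is the average of the first $N$ draws. By Step 1, $Z$ is integrable,
so we may sum over $N$ using \eqref{eq:incl}. The sum telescopes to
$G(\E[X_1])-\E[G(X_1)]$, by the law of large numbers and bounded convergence.

\paragraph{Step 3: cost.}
Place draw $i\ge2$ on the interval $[U_{i-1}-R_1,U_i-R_1)$ of the half-line, and let
its cost accrue at unit rate over the initial part of length $D_i$. The point $x$
belongs to draw $\nu(x)+1$, where
\[
 \nu(x)=\min\{j\ge1:R_2+\dots+R_{j+1}>x\}.
\]
Let $P(x)$ be the probability, given the draws, that the rule is incurring cost at
$x$. Then
\begin{equation}\label{eq:costint}
 \E[\cost]=\E[D_1]+\E\int_0^\infty P(x)\,dx\le2m+\E\int_{R_1}^\infty P(x)\,dx.
\end{equation}

Fix $x>R_1$ and write $\nu=\nu(x)$. Only lengths $N>\nu$ can be running at $x$. When
\eqref{eq:p} is evaluated there, the accumulated size is $R_1+x\in[x,2x]$, and the
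forecast is at least $(N-1)x/\nu\ge Nx/(2\nu)$. Thus
\[
 P(x)\le\frac{R_1}{\Lambda x}\sum_{N\in\cN,\ N>\nu}
 \min\Big\{\Big(\frac{2x}{N^2}\Big)^\gamma,\Big(\frac{2N\nu}x\Big)^\gamma\Big\}.
\]
Put $y=\nu/\sqrt x$ and $\beta=\alpha/3=2\gamma/3$. Using only the first entry of the
minimum, the sum is at most $\Lambda y^{-2\gamma}$ by \eqref{eq:geo}. The two entries
are equal when $N^3=x^2/\nu$, and their common value is $2^\gamma y^\beta$. Summing
the geometric series on both sides of this point shows that the sum is also at
most $3\Lambda y^\beta$. Consequently,
\begin{equation}\label{eq:P}
 P(x)\le\frac{3R_1}x\min\{y^\beta,y^{-\beta}\}\qquad\text{for }x>R_1.
\end{equation}

Now fix any $x>0$, and let $m_x=\E[\min\{R_1,x\}]\le m$. The stopping time $\nu$ is
bounded because sizes are at least one, and
$\sum_{i=2}^{\nu+1}\min\{R_i,x\}\le2x$. Wald's identity gives $\E[\nu]\le2x/m_x$.
Also, $\nu\le j$ implies $\sum_{i=2}^{j+1}\min\{R_i,x\}\ge x$, so Markov's inequality
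gives $\P(\nu\le j)\le jm_x/x$. The latter says that $\nu m_x/x$ stochastically
dominates a uniform variable on $(0,1)$. Since $\beta\le1/3$, these two facts imply
\[
 \E[y^\beta]\le\tfrac32(\sqrt x/m_x)^\beta,\qquad
 \E[y^{-\beta}]\le\tfrac32(m_x/\sqrt x)^\beta.
\]
The variable $\nu$ is independent of $R_1$, and $\E[R_1\mathbf 1_{\{R_1<x\}}]\le m_x$.
By \eqref{eq:P} and $m_x\le m$,
\[
 \E\int_{R_1}^\infty P(x)\,dx
 \le\frac92\int_0^\infty\min\{m^{1-\beta}x^{\beta/2},\,m^{1+\beta}x^{-\beta/2}\}\,\frac{dx}x
 =\frac{18m}\beta=\frac{54m}\alpha.
\]
With \eqref{eq:costint}, this gives $\E[\cost]\le56m/\alpha$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Its Consequences}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:convert}}

In both cases of the rescaling, $F^*$ is a probe for $Q_0$. If $v\ge1$, then
$\E[(F^*-z_0)^2]\le\E[(Q_0-z_0)^2]+v/\lceil v\rceil\le3$, and the expected cost is at
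most $2vc$. If $v<1$, then $\E[(F^*-z_0)^2]\le1$, and the expected cost is at most $vc$.

Given $\boldsymbol\omega$, the draws \eqref{eq:draw} are i.i.d.\ with
$\E[X\mid\boldsymbol\omega]=(Q_0(\omega_j)-z_0)_{j\le k}$. Put
$m(\boldsymbol\omega)=\E[1+|X|^2+D\mid\boldsymbol\omega]$. Each $\omega_j$ has law
$\P$, so $\E[m(\boldsymbol\omega)]\le1+3k+2k\le6k$. In particular,
$m(\boldsymbol\omega)$ is finite a.s. Apply Lemma~\ref{lem:key} conditionally on
$\boldsymbol\omega$ and take expectations. The unit of cost in \eqref{eq:draw} is
$vc$, which gives the stated bounds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:probe}, there are a probe $F$ for $Q_0$ and numbers $v,c>0$ with
$\Var[F]\le v$, expected cost at most $c$, and $vc\le W$. Condition \eqref{eq:vc}
holds with $z_0=\mu_0$, so Proposition~\ref{prop:convert} gives the first claim. For
$k=1$, the replicate is a probe for $g(Q_0)$. Multiply its cost and variance bounds
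and let $W$ decrease to $\cV(Q_0)$. \qed

\subsection{Proofs of Corollary~\ref{cor:bounded} and \eqref{eq:trunc}}

We use one elementary fact. Suppose two estimators have cost--variance products
$W_1$ and $W_2$. Averaging independent copies of each in suitable proportions
estimates the sum or difference of their targets, with product arbitrarily close
to $(\sqrt{W_1}+\sqrt{W_2})^2$.

Multiplying a polynomial by a smooth cutoff equal to one on $[0,1]^k$ gives a function
with finite norm $\|\cdot\|_{1,1}$ and does not change the statistic. For (a), take
independent inputs and $G(x)=\prod_{j=2}^{r+1}(x_1-x_j)$. Its expectation is
$\E[(Q_0-\mu_0)^r]$. For (b), take $G(x)=(x_1-x_2)^2/2$, as in \cite{jansen}. If the
two inputs share $\zeta$ and have independent copies of $\xi$, then
$\theta(G)=\E[\Var[Q_0\mid\zeta]]$. Exchanging the blocks gives
$\E[\Var[Q_0\mid\xi]]$, and the main effect is the variance minus this quantity.

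For (c), extend $g$ linearly beyond $[0,1]$ and apply a smooth cutoff.
Theorem~\ref{thm:main} gives the upper bound. After an affine change, we may assume
that $g$ maps $[0,1]$ onto itself, and then $g^{-1}\in C^{1,\alpha}[0,1]$. Observing
$g(Q_0)$ is equivalent to observing $Q_0$. The lower bound follows by applying the
theorem to the high-fidelity output $g(Q_0)$ and the function $g^{-1}$.

For \eqref{eq:trunc}, fix a smooth, compactly supported $g$ with $0\le g(x)\le x^2$ and
$g(x)=x^2$ on $[-1,1]$. Write $x^2=L^2g(x/L)+r(x)$, so that
$0\le r(x)\le x^2\mathbf 1_{\{|x|>L\}}$. Theorem~\ref{thm:main} for $Q_0/L$ gives
$\cV(L^2g(Q_0/L))\le KL^2\,\cV(Q_0)$. Plain MC gives
$\cV(r(Q_0))\le c_0\E[r(Q_0)^2]$. Combine the two estimators. \qed

\section{Proofs of Theorems~\ref{thm:auto} and~\ref{thm:lower}}\label{app:auto}

\subsection{Proof of Theorem~\ref{thm:auto}}

The budget is respected by construction. Let $d=\bar\mu-\mu$, and let
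$\widetilde\Sigma=\widehat\Sigma+dd^\top$ be the pilot second-moment matrix about $\mu$.
Consider the event
\[
 \mathcal E=\big\{\widetilde\Sigma\succeq\tfrac34\Sigma,\quad
 d^\top\Sigma^{-1}d\le\tfrac14\big\}.
\]
By the law of large numbers, $\P(\mathcal E^c)\le1/40$ for all $q$ at least some $q_0$.
Under Assumption~\ref{ass}, Oliveira's theorem \cite[Theorem 1.1]{oliveira} states that
$\widetilde\Sigma\succeq(1-\epsilon)\Sigma$ with probability at least $1-\delta$ whenever
$q\ge K\kappa^4\epsilon^{-2}(n+1+\log(2/\delta))$. Also
$\E[d^\top\Sigma^{-1}d]=(n+1)/q$. Hence $q_0=K\kappa^4(n+1)$ suffices in that case.

On $\mathcal E$ we have $dd^\top\preceq\Sigma/4$. It follows that
$\widehat\Sigma\succeq\Sigma/2$ and that, for a fresh input,
\[
 \E[(Q-\bar\mu)(Q-\bar\mu)^\top\mid\text{pilot}]
 =\Sigma+dd^\top\preceq\tfrac54\Sigma\preceq3\widehat\Sigma.
\]
The procedure formed in line 2 is a probe for $Q_0$, because its weights sum to $e_0$.
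The last display shows that, conditionally on the pilot, it satisfies \eqref{eq:vc}
with the parameters of line 3. Moreover, $vc=3\widehat V$.

Let $a_T$ be optimal in \eqref{eq:primal} for $\Sigma$. Then
$\widehat V^{1/2}\le\sum_T\sqrt{c_T}\,|a_T|_{\widehat\Sigma}$. Since
$\E[\widehat\Sigma]\preceq\Sigma$, Minkowski's inequality gives
$\E[\widehat V]\le V(\Sigma)$. Thus $\P(\widehat V>40V(\Sigma))\le1/40$.

Condition on a pilot in $\mathcal E$, and consider an infinite sequence of replicates.
By Proposition~\ref{prop:convert}, they are i.i.d.\ with mean $\theta(G)$, variance at
most $s^2=Kk\alpha^{-2}\|G\|_{1,\alpha}^2$, and expected cost at most
$b=Kk\widehat V/\alpha$. Let $j_0=\lfloor B/(80b)\rfloor$, and suppose first that
$j_0\ge1$. At least $B/2$ remains after the pilot. By Markov's inequality, the first
$j_0$ replicates finish except with probability $1/40$. The averages $\bar G_j$ of the
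first $j$ replicates form a reverse martingale, so
\[
 \P\Big(\sup_{j\ge j_0}|\bar G_j-\theta(G)|^2>40s^2/j_0\Big)\le\frac1{40}.
\]
Outside these two events the squared error is at most $6400\,s^2b/B$, because
$j_0\ge B/(160b)$ and clipping cannot increase the error. If $j_0=0$, clipping bounds
the squared error by $4\|G\|_{1,\alpha}^2\le320\|G\|_{1,\alpha}^2\,b/B$. Substituting
$\widehat V\le40V(\Sigma)$ and adding the four failure probabilities completes the
proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $X,X'$ be independent $N(0,\Sigma/2)$ vectors, so that $X_0$ and $X_0'$ are
$N(0,1/4)$. The continuous function $w(x)=\E[g'(X_0+x)]$ is not identically zero,
because Gaussian convolution is injective on bounded functions. Put
$\phi=\operatorname{sign}w$ and
\[
 \Theta(t)=\E\big[g(X_0+X_0'+t\phi(X_0'))\big].
\]
The function $\Theta$ depends only on $g$, and $\Theta'(0)=\E|w(X_0')|>0$. Choose
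$\delta\in(0,1/4]$ such that $\Theta(t)-\Theta(0)\ge t\Theta'(0)/2$ on $[0,\delta]$.
Let $y$ attain \eqref{eq:dual}. The two laws are those of
\[
 Q=X+X'\qquad\text{and}\qquad Q=X+X'+\frac{\delta}{\sqrt B}\,\phi(X_0')\,y.
\]

Since $|a^\top y|\le\sqrt{\cex}\,|a|_\Sigma$ and $B\ge\cex$, the perturbation of $a^\top Q$
is bounded by $|a|_\Sigma/4$. The standard deviation of $a^\top Q$ therefore lies between
$\frac34|a|_\Sigma$ and $\frac54|a|_\Sigma$, and its centered $L^4$ norm is at most
$(3^{1/4}+\frac12)|a|_\Sigma$. This proves the claims about the covariances and $\kappa$.
Since $y_0^2=V(\Sigma)\le c_0\le B$, the two values of $\E[g(Q_0)]$ differ by at least
$2b_g\sqrt{V(\Sigma)/B}$, where $b_g=\delta\,\Theta'(0)/4$.

Give the algorithm the vector $X'$ at every input for free. Write
$I(T)=y_T^\top\Sigma_T^{-1}y_T\le c_T$, with $I(\emptyset)=0$. Suppose the algorithm
evaluates model $i$ at an input where the outputs in $T$ are known. The two conditional
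laws of the answer are normal with a common variance, and the difference of their means
does not depend on the values of $Q_T$. By the chain rule for the fixed group
$T\cup\{i\}$, their Kullback--Leibler divergence is
\[
 \frac{\delta^2}B\,\phi(X_0')^2\,\big(I(T\cup\{i\})-I(T)\big).
\]
These terms telescope at each input, so along every run their sum is at most $\delta^2$.
The two laws of the transcript thus have divergence at most $\delta^2$. By Pinsker's
inequality, their total variation distance is at most $1/2$. The two events that the
estimate lies strictly within $b_g\sqrt{V(\Sigma)/B}$ of the respective targets are
disjoint. Hence the two error probabilities sum to at least $1/2$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Both parts use ensembles of the form
\[
 Q_i=Q_0+\rho\,(\xi_i-\bar\xi),\qquad c_i=1\quad(1\le i\le n),\qquad c_0=n.
\]
The $\xi_i$ are standard normal and $\bar\xi$ is their average. The variables
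$Q_0,\rho,\xi_1,\dots,\xi_n$ are independent, with $\Var[Q_0]\le1$ and $\E[\rho^2]=1$.
Then $Q_0=n^{-1}\sum_{i\ge1}Q_i$ and $\Var[Q_i]\le2$. In \eqref{eq:primal}, take
$a_{\{i\}}=e_i/n$ and assign the remainder, which has variance zero, to the full group.
This shows that $V(\Sigma)\le2$.

Call a group $T$ \emph{small} if $1\le c_T\le n/2$. Such a group consists of $t=c_T$
low-fidelity models. Given $\rho>0$, the average of their outputs is sufficient for
$Q_0$. It equals $Q_0$ plus independent normal noise with variance
\begin{equation}\label{eq:noise}
 \rho^2(1/t-1/n)\ge\rho^2/(2t).
\end{equation}

Let $h$ be a bounded, centered function of the input, and put $h_T=\E[h\mid Q_T]$. For a
probe $F$ for $f$, let $\mathcal T$ be the set of models whose outputs it obtains. Given
the seed, the event $\{\mathcal T=T\}$ and the value of $F$ on that event are determined
by $Q_T$. Hence $\E[fh]=\E[(F-\E[f])h_{\mathcal T}]$, and
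\begin{equation}\label{eq:CR}
 \E[fh]^2\le\Var[F]\;\E[h_{\mathcal T}^2].
\end{equation}

\paragraph{Part (a).}
Take $n=2^J$. Let $\rho^2=2^j$ with probability $2^{-j}/J$ for $1\le j\le J$, and let
$\rho=0$ otherwise. Put $h=\sqrt J\rho^2(Q_0^2-2/3)$. Then $\E[Q_0^2h]=2\sqrt J/9$.

Suppose that $Y$ is $Q_0$ plus independent $N(0,1/\lambda)$ noise, and let
$\ell=e^{-\lambda/2}\cosh(\lambda Y)$. Bayes' formula gives
\[
 \E[Q_0^2-\tfrac23\mid Y]=\frac23\cdot\frac{\ell-1}{2\ell+1}.
\]
The density of $Y$ with respect to $N(0,1/\lambda)$ is $(2\ell+1)/3$. The second moment
of this conditional expectation is therefore at most the mean of $(\ell-1)^2$ under
$N(0,1/\lambda)$, which equals $\cosh\lambda-1$. It is also at most one, and so it is at
most $\min\{1,\lambda^2\}$.

For a small group, conditioning additionally on $\rho$ and using \eqref{eq:noise} gives
\[
 \E[h_T^2]\le\sum_{j=1}^J2^j\min\{1,(2t/2^j)^2\}\le8t=8c_T.
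\]
For any other nonempty group, $\E[h_T^2]\le\E[h^2]\le2n\le4c_T$. If $\mathcal T$ is
independent of the input, it follows that $\E[h_{\mathcal T}^2]\le8\,\E[\cost]$. By
\eqref{eq:CR} and Lemma~\ref{lem:probe}, $\cV_\grp(Q_0^2)\ge J/162$.

The proof of Lemma~\ref{lem:probe} uses only the first derivative of the target under a
reweighting of the input law. Since $\mu_0=0$, this derivative is the same for the
variance as for the second moment. The bound therefore holds for the variance as well.

\paragraph{Part (b).}
Take $n=4^J$, $\rho=1$ and $Q_0\sim N(0,1)$, and put
\[
 h=\sum_{j=1}^J2^j\big(\cos(2^jQ_0)-e^{-4^j/2}\big).
\]
For a small group, \eqref{eq:noise} shows that the conditional law of $Q_0$ given $Q_T$
is normal with variance at least $1/(1+2t)\ge1/(3t)$. Hence, pointwise,
\[
 |h_T|\le2\sum_{j\ge1}2^je^{-4^j/(6t)}\le K\sqrt t.
\]
For any other nonempty group, $|h_T|\le\sup|h|\le4\sqrt n\le K\sqrt{c_T}$. Also
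$h_\emptyset=0$. Because these bounds are pointwise,
$\E[h_{\mathcal T}^2]\le K\,\E[\cost]$ for every probe, sequential or not. By
\eqref{eq:CR} and Lemma~\ref{lem:probe},
\[
 \cV(g(Q_0))\ge\E[g(Q_0)h]^2/K.
\]

It remains to choose $g$. Banach's theorem on lacunary coefficients
\cite[Chapter XII, \S7]{zygmund} states that square-summable values can be prescribed
for the Fourier coefficients of a continuous periodic function at the frequencies $2^j$.
Thus there is a continuous $2\pi$-periodic function $w$ with
$\int_0^{2\pi}w(x)\sin(2^jx)\,dx=-1/j$ for all $j\ge1$. Subtracting a constant, we may
assume that $w$ has mean zero, so it has a periodic primitive $\widetilde g$. Let
$\varphi$ be the density of $Q_0$ modulo $2\pi$, which is smooth and positive, and set
$g=\widetilde g/\varphi$. This function is periodic and $C^1$, and it does not depend on
$J$. Integration by parts gives $\E[g(Q_0)\,2^j\cos(2^jQ_0)]=1/j$. Therefore
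\[
 \E[g(Q_0)h]\ge\sum_{j=1}^J\frac1j-K\sup|g|,
\]
which tends to infinity with $J$. \qed

\end{document}
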